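# Optimal Neuron Alignment is Polynomial at Bounded Stable Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Permuting hidden neurons often removes the loss barrier on the segment between two trained networks, a fact on which many model merging methods rest. The permutations are found by heuristics, so when a barrier remains, one cannot tell whether a better permutation exists. In this work we determine the complexity of this search. Consider two networks of width $m$ and fixed depth, with bounded spectral norms and stable ranks at most $r$. We show that the smallest barrier over all permutations can be computed, and attained, to any fixed accuracy in time $m^{O(r)}$. Under Gap-ETH the exponent is optimal up to a constant factor, and without a bound on $r$ the problem is NP-hard. For one hidden layer at the mean-field scale, a polynomial-time algorithm comes within $O(m^{-1/3})$ of the optimum, and a single linear assignment problem certifies it. Aligning three such networks at once is NP-hard.

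## 1 Introduction

Averaging the weights of two independently trained networks usually gives a poor model (Frankle et al., 2020). The result can be much better if the neurons of one network are first reordered. This observation is used in model fusion (Singh & Jaggi, 2020; Ainsworth et al., 2023), in federated learning (Wang et al., 2020) and in the study of loss landscapes (Entezari et al., 2022).

**Existence of a good permutation.** Entezari et al. (2022) conjectured that most SGD solutions are linearly connected after a permutation, and proved a version of this for shallow networks at initialization. Ferbach et al. (2024) treated shallow mean-field networks and deep networks with independent neurons, and Zhan et al. (2025) a teacher–student model. These results concern particular weight distributions. They do not give the best barrier of a given pair of networks.

**Finding it.** In practice, neurons are matched by their activations or weights (Li et al., 2016; Singh & Jaggi, 2020; Ainsworth et al., 2023), or the barrier is decreased by local search (Entezari et al., 2022; Peña et al., 2023). Weight matching is NP-hard for deep networks (Ainsworth et al., 2023), and solving it exactly need not minimize the barrier (Example 1). Both Entezari et al. (2022, §3.4) and Sharma et al. (2024, §5) point out the resulting obstacle to testing the conjecture: a failed search says nothing about existence. This leaves open whether one can efficiently find a nearly optimal permutation, or prove that no good one exists. To our knowledge, the only method with such a guarantee, even for one hidden layer, has been to try all permutations.

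**Assignment problems.** We track the contributions of the two networks to each layer separately, which makes every layer linear in its own permutation. Three known tools then apply. A convex function of a transport plan can be minimized by choosing a linear cost adversarially (Paty & Cuturi, 2020). A convex hull can be searched through Maurey's sparse approximations (Pisier, 1981; Barman, 2015). Fractional matchings can be rounded along short alternating paths (Arora et al., 2002; Chekuri et al., 2011). The plan of guessing a sample, solving a relaxation and rounding is that of Arora et al. (2002), who obtain quasi-polynomial time for dense quadratic assignment.

**Contributions.** We answer the question above with matching upper and lower bounds.

1. For one hidden layer, we give a polynomial-time algorithm with error $O(m^{-1/3})$ and a certificate (§3.2).
2. For $L$ hidden layers and stable rank $r$, we reach error $\varepsilon$ in time $m^{O(rL^7/\varepsilon^6)}$ (§3.3).
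3. We show that this is polynomial in the width for mean-field networks and for norm-bounded networks trained with weight decay (§4).
4. We prove that the exponent must be linear in $r$ under Gap-ETH, and that the unrestricted problem is NP-hard (§5).
5. We prove that aligning three shallow networks is NP-hard (§6).

## 2 Background on Linear Connectivity and Notations

We write $\mathcal P_m$ for the set of $m\times m$ permutation matrices and $\Pi_m$ for its convex hull, the doubly stochastic matrices. For a cost matrix $c$, the value $\mathrm{OT}(c)=\min_{\pi\in\Pi_m}\langle c,\pi\rangle$ is computed by linear assignment. A nonnegative matrix is *substochastic* if its row and column sums are at most $1$. The $i$-th column of $W$ is $W_{\cdot i}$ and its $i$-th row is $W_{i\cdot}$.

**Networks.** A network $\theta=(W^1,\dots,W^{L+1})$ with $L$ hidden layers of width $m\ge2$ computes
$$h^1=W^1x,\qquad h^{\ell+1}=W^{\ell+1}\varphi_\ell(h^\ell),\qquad f_\theta(x)=h^{L+1}.$$
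The activations act entrywise, are $1$-Lipschitz and vanish at $0$. The input and output dimensions are arbitrary. The example $x$ follows a given finitely supported distribution, and carries a $1$-Lipschitz loss $e_x$ that encodes its label. The risk is $\mathcal E(\theta)=\mathbb E_x\,e_x(f_\theta(x))$.

**Barriers.** Let $\theta'=(V^1,\dots,V^{L+1})$ be a second network. An *alignment* is a tuple $\mathbf P\in\mathcal P_m^L$, where $(P_\ell)_{ij}=1$ means that neuron $i$ of $\theta$ is paired with neuron $j$ of $\theta'$ in layer $\ell$. With $P_0$ and $P_{L+1}$ equal to identities, the network $\mathbf P\theta'=(P_\ell V^\ell P_{\ell-1}^\top)_\ell$ computes $f_{\theta'}$. Following Entezari et al. (2022), we set
$$\mathrm{Bar}(\mathbf P)=\max_{t\in[0,1]}\Big[\mathcal E\big((1-t)\theta+t\,\mathbf P\theta'\big)-(1-t)\mathcal E(\theta)-t\,\mathcal E(\theta')\Big],$$
and $\mathrm{Bar}^\star=\min_{\mathbf P}\mathrm{Bar}(\mathbf P)$.

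**Normalization.** For $r\ge1$, the pair is *$r$-normalized* if
$$\mathbb E_x\|W^1x\|^2\le1,\qquad \|W^\ell\|_{\rm op}\le1,\qquad \|W^\ell\|_F^2\le r\qquad(2\le\ell\le L+1),$$
and the same holds for $\theta'$.

This only fixes the unit of error. For an arbitrary pair, let $\Lambda_1$ bound the root mean square of the first layers, and let $\Lambda_\ell$ bound the operator norms in layer $\ell\ge2$. Put $a_\ell=\Lambda_1\cdots\Lambda_\ell$. Divide layer $\ell$ by $\Lambda_\ell$, and use the activations $\varphi_\ell(a_\ell\,\cdot)/a_\ell$ and the losses $e_x(a_{L+1}\,\cdot)/a_{L+1}$. All barriers are divided by $a_{L+1}$. The new pair is $r$-normalized, where $r$ is the largest stable rank $\|W\|_F^2/\|W\|_{\rm op}^2$ beyond the first layer.

**Running times.** We count arithmetic operations and evaluations of activations, losses and their subgradients. We write $\mathrm{poly}$ for a fixed polynomial in the size of the networks and of the data.

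## 3 Alignment as a Sequence of Transport Problems

### 3.1 Definition

Throughout this section the pair is $r$-normalized. Fix an integer $n$ and the grid $T=\{\frac{2k-1}{2n}:1\le k\le n\}$. We write $\mathbb E_{t,x}$ for the average over $t\in T$ and over the data.

**Definition 1.** A *state* is a pair $s=(p,q)$ of vector-valued functions of $(t,x)$, with the Hilbert norm
$$\|s\|^2=\mathbb E_{t,x}\big[(1-t)\|p\|^2+t\|q\|^2\big].$$
The initial state is $s^1=(W^1x,V^1x)$, so $\|s^1\|\le1$. For $1\le\ell\le L$ and $\pi\in\mathbb R^{m\times m}$, let
$$z_{ij}=\varphi_\ell\big((1-t)p_i+tq_j\big),\qquad v_{ij}=z_{ij}\big(W^{\ell+1}_{\cdot i},V^{\ell+1}_{\cdot j}\big),\qquad \Phi_\ell(\pi,s)=\sum_{ij}\pi_{ij}v_{ij}.$$
For a state of the output layer, let
$$B(s)=\max_{t\in T}\Big[\mathbb E_x\,e_x\big((1-t)p+tq\big)-(1-t)\mathcal E(\theta)-t\,\mathcal E(\theta')\Big].$$

The map $\Phi_\ell$ is linear in $\pi$. A fractional plan averages the outputs of merged neurons, whereas the usual soft alignments average their weights.

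**Lemma 1.** *For an alignment $\mathbf P$, let $s^{\ell+1}=\Phi_\ell(P_\ell,s^\ell)$. Then*
$$B(s^{L+1})\le\mathrm{Bar}(\mathbf P)\le B(s^{L+1})+(L+2)/n.$$
*Moreover, $B$ is $\sqrt n$-Lipschitz.*

*Proof.* Let $h_t^\ell$ be the preactivations of the interpolated network. We claim that $h_t^\ell=(1-t)p^\ell+tP_\ell q^\ell$. This holds for $\ell=1$. If it holds for $\ell$, then with $z=\varphi_\ell(h^\ell_t)$ we have $s^{\ell+1}=(W^{\ell+1}z,\,V^{\ell+1}P_\ell^\top z)$, which gives the claim for $\ell+1$. Hence $B(s^{L+1})$ is the barrier restricted to $T$.

By induction, $\|h_t^\ell\|_{L^2}\le1$ and $\|h_t^\ell-h_{t'}^\ell\|_{L^2}\le2\ell|t-t'|$. Also $|\mathcal E(\theta)-\mathcal E(\theta')|\le2$. The bracket defining $\mathrm{Bar}$ is therefore $(2L+4)$-Lipschitz in $t$, and every $t$ is within $1/(2n)$ of $T$.

Finally, for any state and any $t\in T$, convexity gives $\mathbb E_x\|(1-t)p+tq\|^2\le n\|s\|^2$. Applying this to a difference of states proves the last claim. ∎

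Given a state and a layer, define
$$\alpha_i=\mathbb E_{t,x}[(1-t)p_i^2],\quad \alpha'_j=\mathbb E_{t,x}[tq_j^2],\quad \beta_i=\|W^{\ell+1}_{\cdot i}\|^2,\quad \beta'_j=\|V^{\ell+1}_{\cdot j}\|^2.$$
Then $\sum\alpha_i+\sum\alpha'_j=\|s\|^2$ and $\sum\beta_i+\sum\beta'_j\le2r$.

**Lemma 2.** *For substochastic $\pi$, the map $\Phi_\ell(\pi,\cdot)$ is $1$-Lipschitz, and*
$$\|\Phi_\ell(\pi,s)\|^2\le\sum_{ij}\pi_{ij}(\alpha_i+\alpha'_j)\le\|s\|^2.\tag{1}$$
*For all $i,j$,*
$$\|v_{ij}\|^2\le(\alpha_i+\alpha_j')(\beta_i+\beta_j').\tag{2}$$

*Proof.* For any numbers $y_{ij}$, the operator norm bound and Cauchy–Schwarz give
$$\Big\|\sum_{ij}\pi_{ij}y_{ij}W^{\ell+1}_{\cdot i}\Big\|^2\le\sum_i\Big(\sum_j\pi_{ij}y_{ij}\Big)^2\le\sum_{ij}\pi_{ij}y_{ij}^2.$$
The same holds for $V^{\ell+1}$, using column sums. Take $y=z$ and use $z_{ij}^2\le(1-t)p_i^2+tq_j^2$ to get (1). This bound on $z_{ij}^2$ also gives (2). For the Lipschitz property, take $y=z-\tilde z$, which satisfies $y_{ij}^2\le(1-t)(p_i-\tilde p_i)^2+t(q_j-\tilde q_j)^2$. ∎

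We will also need to turn plans into permutations. Sampling from a Birkhoff decomposition can have a large variance, which a small bias removes.

**Lemma 3.** *Given $\pi\in\Pi_m$ and $\gamma\in(0,1]$, one can sample, in time polynomial in $m$ and $\log(1/\gamma)$, a permutation matrix $P=\pi+\Xi+Q-D$ such that:*

1. *$Q$ and $D$ are substochastic, and each of their row and column sums has expectation at most $\gamma$;*
2. *for any vectors $u_{ij}$ in a Hilbert space, $\mathbb E\|\sum\Xi_{ij}u_{ij}\|^2\le\frac{15}\gamma\sum\pi_{ij}\|u_{ij}\|^2$.*

This is a second-moment form of the roundings of Arora et al. (2002) and Chekuri et al. (2011). We prove it in Appendix A.1.

### 3.2 One Hidden Layer

Let $L=1$ and let the losses be convex. Then $F(\pi)=B(\Phi_1(\pi,s^1))$ is convex. With $F^*$ its convex conjugate, Theorem 1 of Paty & Cuturi (2020) reads
$$\min_{\pi\in\Pi_m}F(\pi)=\sup_c\ \mathrm{OT}(c)-F^*(c).\tag{3}$$
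Every cost $c$ thus gives a lower bound on the barrier of all $m!$ permutations. We show that a bound of this form is nearly attained by a permutation.

**Theorem 1.** *Let $L=1$, with convex losses. Suppose that every neuron of $\theta$ satisfies $\mathbb E_x\langle W^1_{i\cdot},x\rangle^2\le1/m$ and $\|W^2_{\cdot i}\|^2\le1/m$, and likewise for $\theta'$. In polynomial time, one can compute a cost $c$ and a number $\kappa$, and sample $P\in\mathcal P_m$, such that $\mathrm{Bar}(P')\ge\langle c,P'\rangle-\kappa$ for all $P'\in\mathcal P_m$, and*
$$\mathrm{OT}(c)-\kappa\ \le\ \mathrm{Bar}^\star\ \le\ \mathbb E\,\mathrm{Bar}(P)\ \le\ \mathrm{OT}(c)-\kappa+26\,m^{-1/3}.$$

The error does not depend on the input dimension, the output dimension or the number of examples.

*Proof.* The pair is $1$-normalized. Put $\gamma=m^{-1/3}$ and $n=\lceil6/\gamma\rceil$. The prediction inside $F(\pi)$ is $\sum\pi_{ij}\psi_{ij}(t,x)$, where
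$$\psi_{ij}=z_{ij}\big((1-t)W^2_{\cdot i}+tV^2_{\cdot j}\big).$$
This formula makes sense for all $t\in[0,1]$, and is Lipschitz in $t$. It satisfies $\|\psi_{ij}(t)\|_{L^2}\le1/m$ and, almost everywhere, $\|\partial_t\psi_{ij}(t)\|_{L^2}\le4/m$.

*The cost.* The subgradients of $F$ have entries at most $1/m$ in absolute value, hence Frobenius norm at most $1$. The diameter of $\Pi_m$ is at most $\sqrt{2m}$. Run $M=\lceil8m/\gamma^2\rceil$ steps of projected subgradient descent with step size $\sqrt{2m/M}$, iterates $\pi_k$ and subgradients $c_k$. The standard regret bound (Zinkevich, 2003) gives
$$\frac1M\sum_k\langle c_k,\pi_k-\pi\rangle\le\sqrt{2m/M}\le\gamma/2\qquad\text{for all }\pi\in\Pi_m.$$
Let $\bar\pi$, $c$ and $\kappa$ be the averages of $\pi_k$, $c_k$ and $\langle c_k,\pi_k\rangle-F(\pi_k)$. By convexity $\langle c,\cdot\rangle-\kappa\le F$, and $F\le\mathrm{Bar}$ on $\mathcal P_m$. This proves the lower bounds. The regret bound and convexity also give $F(\bar\pi)\le\mathrm{OT}(c)-\kappa+\gamma/2$.

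*The permutation.* Round $\bar\pi$ with Lemma 3. Since the losses are $1$-Lipschitz,
$$F(P)-F(\bar\pi)\le\sup_t\Big\|\sum(\Xi+Q-D)_{ij}\,\psi_{ij}(t)\Big\|_{L^2}.$$
The matrices $Q$ and $D$ each contribute at most $\gamma$ in expectation. For $\Xi$, use the Hilbert norm $\|u\|_H^2=\int_0^1(\|u\|_{L^2}^2+\|\partial_tu\|_{L^2}^2)\,dt$. It satisfies $\sup_t\|u(t)\|_{L^2}^2\le2\|u\|_H^2$ and $\|\psi_{ij}\|_H^2\le17/m^2$. So $\Xi$ contributes at most $\sqrt{510/(\gamma m)}\le23\gamma$ in expectation. Lemma 1 adds $3/n\le\gamma/2$, and the errors sum to $26\gamma$. ∎

### 3.3 Any Depth

With several hidden layers, the objective is no longer convex. Our main result is that it can still be minimized globally.

**Theorem 2.** *Let the pair be $r$-normalized and let $\varepsilon\in(0,1]$. The losses need not be convex. In time $m^{O(rL^7/\varepsilon^6)}\,\mathrm{poly}$, one can compute a number $b$ deterministically, and sample an alignment $\mathbf P$, such that*
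$$b\le\mathrm{Bar}^\star\le\mathbb E\,\mathrm{Bar}(\mathbf P)\le b+\varepsilon.$$

The proof replaces the $m!$ permutations of a layer by a short list of plans, each of which can be rounded.

**Proposition 1.** *Let $\|s\|\le1$, $\delta\in(0,1]$ and $k=\lceil r/\delta^4\rceil$. One can list at most $m^{4k}$ matrices in $\Pi_m$, each computed with $O(\delta^{-2})$ linear assignments, such that:*

*(a) for every $P^\circ\in\mathcal P_m$, some listed $\pi$ has $\|\Phi_\ell(\pi,s)-\Phi_\ell(P^\circ,s)\|\le4\delta$;*

*(b) for every listed $\pi$, one can sample in polynomial time a matrix $P\in\mathcal P_m$ with $\mathbb E\|\Phi_\ell(P,s)-\Phi_\ell(\pi,s)\|\le10\delta$.*

*Proof.* Write $\Phi(\pi)=\Phi_\ell(\pi,s)$. Call a neuron of either network *heavy* if its weight $\alpha_i$ or $\alpha'_j$ exceeds $1/k$. There are at most $k$ heavy neurons in total. We enumerate two objects.

- A *face* of $\Pi_m$, obtained by fixing consistently the partners of all heavy neurons. There are at most $m^k$ faces.
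- A *target* $u$, which is an average of $k$ vectors, each equal to $0$ or to some $\sqrt{2r}\,v_{ij}/\|v_{ij}\|$ with $v_{ij}\ne0$. There are at most $(m^2+1)^k$ targets.

For each face and target, minimize $\|\Phi(\pi)-u\|^2$ over the face to within $\delta^2$, and list the result. We use the Frank–Wolfe method, whose steps are linear assignments on the unfixed block with the cost $c_{ij}=\langle\Phi(\pi)-u,v_{ij}\rangle$. By (1), the image of the face lies in the unit ball. The error after $M$ steps is therefore at most $16/(M+2)$ (Jaggi, 2013, Theorem 1).

*(a)* By (2) and Cauchy–Schwarz, $\sum P^\circ_{ij}\|v_{ij}\|\le\sqrt{2r}$. Consider the random vector equal to $\sqrt{2r}\,v_{ij}/\|v_{ij}\|$ with probability $P^\circ_{ij}\|v_{ij}\|/\sqrt{2r}$, and to $0$ otherwise. Its mean is $\Phi(P^\circ)$. Averaging $k$ independent copies shows that some target satisfies $\|u-\Phi(P^\circ)\|^2\le2r/k\le2\delta^2$. For this target and the face containing $P^\circ$, the listed matrix has $\|\Phi(\pi)-u\|^2\le3\delta^2$. We conclude since $\sqrt2+\sqrt3\le4$.

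*(b)* Apply Lemma 3 with $\gamma=\delta^2$ to the unfixed block of $\pi$. This block contains no heavy neuron. By (2), summing over the block,
$$\sum\pi_{ij}\|v_{ij}\|^2\le\frac2k\sum\pi_{ij}(\beta_i+\beta_j')\le\frac{4r}k\le4\delta^4.$$
Hence $\mathbb E\|\Phi(\Xi)\|^2\le60\delta^2$. By (1), both $\mathbb E\|\Phi(Q)\|^2$ and $\mathbb E\|\Phi(D)\|^2$ are at most $\gamma\|s\|^2\le\delta^2$. We conclude since $\sqrt{60}+2\le10$. ∎

*Proof of Theorem 2.* Take $n=\lceil2(L+2)/\varepsilon\rceil$ and $\delta=\varepsilon/(28L\sqrt n)$. Build a tree with root $s^1$. The children of a state $s$ at level $\ell\le L$ are the states $\Phi_\ell(\pi,s)$, for $\pi$ in the list of Proposition 1. All states have norm at most $1$, by (1). There are at most $m^{4kL}$ leaves, and $kL=O(rL^7/\varepsilon^6)$. Let $\hat B$ be the smallest value of $B$ at a leaf, and set $b=\hat B-4L\delta\sqrt n$.

Let $P^\circ_\ell$ and $s^\ell$ be the permutations and states of an optimal alignment. By (a) and Lemma 2, any node $\tilde s^\ell$ has a child with
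$$\|\tilde s^{\ell+1}-s^{\ell+1}\|\le4\delta+\|\Phi_\ell(P_\ell^\circ,\tilde s^\ell)-\Phi_\ell(P^\circ_\ell,s^\ell)\|\le4\delta+\|\tilde s^\ell-s^\ell\|.$$
Some leaf is thus within $4L\delta$ of $s^{L+1}$, and Lemma 1 gives $b\le\mathrm{Bar}^\star$.

Now let $\pi_\ell$ and $\tilde s^\ell$ be the plans and states on the path to the best leaf. Round each $\pi_\ell$ to $P_\ell$ using (b) at the state $\tilde s^\ell$. By Lemma 2, the true states $\hat s^\ell$ of $\mathbf P$ satisfy
$$\|\hat s^{\ell+1}-\tilde s^{\ell+1}\|\le\|\hat s^\ell-\tilde s^\ell\|+\|\Phi_\ell(P_\ell,\tilde s^\ell)-\Phi_\ell(\pi_\ell,\tilde s^\ell)\|.$$
So $\mathbb E\|\hat s^{L+1}-\tilde s^{L+1}\|\le10L\delta$. By Lemma 1,
$$\mathbb E\,\mathrm{Bar}(\mathbf P)\le b+14L\delta\sqrt n+(L+2)/n\le b+\varepsilon.\qquad∎$$

**Remark 1.** Small singular values need not be counted in $r$. Delete those at most $\omega$ in every layer $\ell\ge2$ of both networks. By induction over the layers, every interpolated output moves by at most $L\omega$ in $L^2$. Every barrier therefore moves by at most $2L\omega$.

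## 4 Examples

We first show that the usual matching rules have no such guarantee, even when they are solved exactly.

**Example 1 (Matching by distance).** Take ReLU networks $f(x)=\frac1m\sum_ia_i(w_ix)_+$ with $m$ even, the single input $x=1$ and the loss $|f-9|$. Half of the neurons $(w,a)$ of $\theta$ equal $(1,3)$ and half equal $(3,5)$. Those of $\theta'$ equal $(3,1)$ and $(5,3)$. Both networks have zero loss.

Minimizing the squared distance between weights, or between activations, pairs the two types in the order listed. The interpolated output is then $9+4t(1-t)$, so the barrier is $1$ at every width. The opposite pairing has constant output $9$ and no barrier.

Next come two classes of networks for which $r$ does not grow with the width.

**Example 2 (Mean-field networks).** In the multilayer mean-field parametrization (Nguyen & Pham, 2023), a neuron averages the previous layer with weights $w_{ij}/m$. Suppose that the $w_{ij}$, the first preactivations, the depth and the number of outputs are bounded. We may then take $\Lambda_1\asymp\sqrt m$, $\Lambda_\ell\asymp1$ for $2\le\ell\le L$, and $\Lambda_{L+1}\asymp1/\sqrt m$. Beyond the first layer, these also bound the Frobenius norms. Hence $r$ and $\prod_\ell\Lambda_\ell$ are bounded, and Theorem 2 reaches any fixed absolute accuracy in polynomial time.

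**Example 3 (SGD with weight decay).** Train each network by $W\leftarrow(1-\lambda\eta_k)W-\eta_kG_k$, where $G_k$ is a minibatch gradient and $\lambda\eta_k\le1$. Suppose that throughout training $\|W^1x\|\le\Lambda$ on the training inputs, and $\|W^\ell\|_{\rm op}\le\Lambda$ for $\ell\ge2$.

We unroll the recursion, as in Galanti et al. (2022). For $\ell\ge2$, the gradient on one example has rank one and norm at most $\Lambda^L$. After total time $\tau=\sum_k\eta_k$, the matrix $W/\Lambda$ is thus within $\omega=e^{-\lambda\tau}$, in operator norm, of a matrix $M$ of nuclear norm at most $\Lambda^{L-1}/\lambda$. Each singular value of $W/\Lambda$ above $2\omega$ is at most $1$, and at most twice the corresponding one of $M$. Their squares sum to at most $2\Lambda^{L-1}/\lambda$.

Once $\tau\ge\lambda^{-1}\log(4L/\varepsilon)$, Remark 1 lets us apply Theorem 2 with $r=\max\{1,2\Lambda^{L-1}/\lambda\}$. The total error is $3\varepsilon\Lambda^{L+1}$, and the initialization may have full rank.

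## 5 Optimality of the Running Time

We now show that the dependence on the stable rank cannot be improved. Consider CNF formulas with $N$ variables, at most three variables per clause and at most $\Delta$ clauses per variable. The *gap problem* is to distinguish satisfiable formulas from those where every assignment violates at least $\delta_0N$ clauses.

For some constants $\Delta$ and $\delta_0$, this problem is NP-hard (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). The Gap Exponential Time Hypothesis, or Gap-ETH, states that for some constants $\Delta,\delta_0,c_0>0$ it cannot be solved in time $O(2^{c_0N})$ (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Theorem 3.** *There are constants $\varepsilon_0,c,r_0>0$ with the following property. Consider the problem of distinguishing $\mathrm{Bar}^\star=0$ from $\mathrm{Bar}^\star\ge\varepsilon_0$, for $r$-normalized ReLU pairs with two hidden layers, convex losses and total size polynomial in $m$.*

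1. *Under Gap-ETH, there is no $r\ge r_0$ for which it can be solved in time $O(m^{cr})$.*
2. *For unrestricted $r$ it is NP-hard, even with a scalar output and a hinge loss.*

The proof is in Appendix A.2. It indexes a group of neurons by $\mathbb F_2^k$, so that a translation of the group encodes $k$ Boolean variables. A single row of the next layer reads any one of them, as selected by the input. Rank $r$ then suffices to encode about $r\log m$ variables.

**Remark 2.** In part 1, dividing the last two layers by $\sqrt r$ and the loss threshold by $r$ gives $1$-normalized instances with gap $\varepsilon_0/r$. Under Gap-ETH, the exponent in Theorem 2 must therefore grow at least linearly in $1/\varepsilon$, even for $r=1$.

## 6 Alignment for Several Networks

Sharma et al. (2024) distinguish aligning each pair of networks separately from choosing one permutation per network that works for all pairs. Theorem 1 solves the first problem for shallow networks. The second is hard as soon as there are three of them.

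**Theorem 4.** *There is $\varepsilon_1>0$ such that the following is NP-hard. Given three ReLU networks that satisfy the assumptions of Theorem 1, approximate within $\varepsilon_1$ the minimum, over one permutation per network, of the largest of the three pairwise barriers.*

The proof is in Appendix A.3.

## 7 Conclusion

We have shown that the optimal permutation barrier of two networks can be approximated globally, with a deterministic lower bound that covers every alignment. At fixed depth and accuracy, the cost is $m^{\Theta(r)}$ under Gap-ETH. For one hidden layer at the mean-field scale, one ground cost certifies near-optimality.

The error is additive and is measured against the product of the spectral norms, and the exponent in Theorem 2 is too large for direct use. The hard instances are worst-case constructions, so they do not bear on whether SGD solutions are linearly connected. Future work includes the optimal dependence on depth and accuracy, and architectures where several layers share one permutation.

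## A Proofs

### A.1 Proof for Lemma 3

Let $K=\lceil\log_2(10m/\gamma)\rceil$. Round the entries of $\pi$ down to multiples of $2^{-K}$, and call the result $X^K$. For $k=K,\dots,1$, we turn a substochastic matrix $X^k$ with entries in $2^{-k}\mathbb Z$ into one with entries in $2^{-(k-1)}\mathbb Z$.

*One stage.* View entries as edges of a bipartite graph, and call $e$ *odd* if $2^kX_e^k$ is odd. At each vertex, split the incident odd edges into pairs of *partners*, leaving at most one unpaired. Each edge has at most one partner at its row and one at its column. The partner relation is thus a union of two matchings, and its components are paths and even cycles.

Mark each odd edge independently with probability $\gamma_k=\gamma2^{-k/2}/3$, and set $\zeta_e=-1$ on marked edges. On each component that remains after deleting the marked edges, choose independently and uniformly one of the two alternating signings $\zeta_e=\pm1$. Put $\zeta_e=0$ on even edges, and let
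$$X^{k-1}=X^k+2^{-k}\zeta.$$

The new entries are nonnegative multiples of $2^{-(k-1)}$. Partners satisfy $\zeta_e+\zeta_f\le0$. At a vertex with an unpaired edge, the old sum is an odd multiple of $2^{-k}$, hence at most $1-2^{-k}$. So $X^{k-1}$ is substochastic.

*Moments.* Condition on the previous stages. An odd edge has $\mathbb E\zeta_e=-\gamma_k$. The marks are independent, and given the marks, the signs of distinct components are independent and centered. For $e\neq f$, the quantity $|\mathrm{Cov}(\zeta_e,\zeta_f)|$ is therefore at most the probability that they lie in one unmarked component. Hence
$$\sum_f|\mathrm{Cov}(\zeta_e,\zeta_f)|\le1+2\sum_{d\ge1}(1-\gamma_k)^d\le2/\gamma_k.$$
Let $\Xi^k=2^{-k}(\zeta-\mathbb E\zeta)$. Odd edges have $X_e^k\ge2^{-k}$, so
$$\mathbb E\Big\|\sum_e\Xi_e^ku_e\Big\|^2\le\frac{2\cdot4^{-k}}{\gamma_k}\sum_{e\text{ odd}}\|u_e\|^2\le\frac{6\cdot2^{-k/2}}\gamma\sum_eX_e^k\|u_e\|^2.$$
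The $\Xi^k$ are martingale differences. Unconditionally $\mathbb EX^k\le\pi$ entrywise, and $\sum_{k\ge1}2^{-k/2}<5/2$. So $\Xi=\sum_k\Xi^k$ satisfies claim 2.

*Completion.* We have $X^0=\pi+\Xi-D$, where
$$0\le D\le(\pi-X^K)+\sum_k\gamma_kX^k.$$
The row and column sums of $D$ are at most $\gamma/10+5\gamma/6\le\gamma$. The matrix $X^0$ is a partial matching, which we complete arbitrarily to a permutation $P=X^0+Q$. Since $\mathbb E\Xi=0$ and both $P$ and $\pi$ are doubly stochastic, $Q$ and $D$ have the same expected row and column sums. ∎

### A.2 Proof for Theorem 3

We write $C\ge1$ for a large enough constant that depends only on $\Delta$.

*Groups and batches.* Fix $R>4\Delta$ and a formula with $N\ge R$ variables. Let $k=\lceil2N/R\rceil\le3N/R$. Split the variables into $R$ groups of size at most $k$, so that no clause has two variables in one group. This can be done greedily, since at each step at most $2\Delta$ groups are forbidden and at most $R/2$ are full. Number the variables within each group.

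A clause shares a group with fewer than $J=3\Delta k$ other clauses. Greedy coloring thus splits the clauses into $J$ batches, possibly empty, each of which uses each group at most once. Note that $JR\le9\Delta N$. Set
$$\delta_1=\frac{\delta_0}{9\Delta},\qquad\eta=\frac{\delta_1}{448},\qquad K=\frac{2C}{\sqrt\eta}.$$

*First layer.* The width is $m=2R\,2^k$. Half of the neurons are *group neurons* $(g,i)$, with $1\le g\le R$ and $i\in\mathbb F_2^k$. The others are *reference neurons*.

The inputs are distinct basis vectors, so we may prescribe the first preactivations freely. Each input declares some neurons of $\theta$ *open* and some neurons of $\theta'$ *active*. In $\theta$, the preactivation is $0$ on open neurons and $-K/\sqrt m$ elsewhere. In $\theta'$, it is $1/\sqrt m$ on active neurons and $0$ elsewhere. There are two kinds of input, each of total probability $1/2$.

- A *batch input* corresponds to a uniformly chosen batch. All reference neurons are open and active. If the batch uses variable number $b$ of group $g$, then $(g,i)$ is open when $i_b=0$ and active when $i_b=1$. Neurons of unused groups are neither.
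- A *test input* corresponds to a random set $S$ of groups whose indicators are unbiased and pairwise independent. A sample space of size at most $2R$ suffices. The group neurons with $g\in S$ are open, and all other neurons are active.

Given the first permutation and an input, call a neuron of $\theta$ *lit* if it is open and its partner is active. Let
$$y_g=2^{1-k}\,\#\{\text{lit neurons of group }g\},\qquad\rho=\tfrac2m\,\#\{\text{lit reference neurons}\}.$$
For $t\le t_0=K/(K+1)$, the interpolated activation is $t/\sqrt m$ on lit neurons and $0$ elsewhere. For every $t$, the activation vector has norm at most $1$.

*Upper layers.* Both upper layers of $\theta'$ are zero, so the second permutation has no effect. For $t\le t_0$, the vector $t\,(y_1/\sqrt R,\dots,y_R/\sqrt R,\rho)$ is a fixed linear image of the first activations. The rows of this map have disjoint supports and norms at most $2\sqrt2$.

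The second layer of $\theta$ uses $3R+1\le m$ neurons to form the linear combinations below, and its last layer copies their activations. For $t\le t_0$, the interpolated output is then $t(1-t)^2\,o$, where
$$o=\Big(\rho,\ \Big(\frac{y_g}{\sqrt R},\ \frac{(y_g-\rho/2)_+}{\sqrt R},\ \frac{(y_g-\rho)_+}{\sqrt R}\Big)_{g\le R}\Big).$$
Both upper layers have operator norm at most $C$ and rank at most $3R+1$. For $t>t_0$, the output has norm at most $C/K^2$.

*Losses.* Give a literal in group $g$ the value $y_g$ if it is positive, and $\rho-y_g$ if it is negative. Define
$$\Gamma_x=\frac1R\sum_g\min\{y_g,|y_g-\rho|\}+\frac1R\sum_{\text{clauses of the batch}}\Big(\rho-\sum\text{literal values}\Big)_+,$$
where the second sum is empty on test inputs. For $y,\rho\ge0$,
$$\min\{y,|y-\rho|\}=y-2(y-\rho/2)_++2(y-\rho)_+.$$
The first sum is therefore linear in $o$. So $\Gamma_x$ extends to a convex, positively homogeneous, $C$-Lipschitz function of the output. The loss is $e_x=(\Gamma_x-\eta)_+$.

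Both networks output $0$ and have zero loss. For $t>t_0$ the loss is also zero, since $C^2/K^2<\eta$.

*Satisfiable formulas.* Let $a_g\in\mathbb F_2^k$ list the values of group $g$ in a satisfying assignment. Pair $(g,i)$ with $(g,i+a_g)$, and pair the reference neurons among themselves. On test inputs no neuron is lit. On batch inputs $\rho=1$, and $y_g$ is the value of the variable used, or $0$ if the group is unused. So $\Gamma_x=0$ for all $x$, and the barrier is $0$.

*Unsatisfiable formulas.* Suppose that every assignment violates at least $\delta_0N$ clauses, and fix any permutation. Let $\mu$ be the fraction of group neurons of $\theta$ that are paired outside their group. On a test input $\rho=0$, and each of these neurons is lit with probability at least $1/4$. The mean of $\Gamma_x$ over test inputs is thus at least $\mu/2$.

We can make the permutation preserve all groups by changing the partners of $\mu m/2$ group neurons and of at most as many reference neurons. This moves $\rho$ by at most $\mu$, and moves the $y_g$ by at most $2\mu$ on average. It therefore moves each $\Gamma_x$ by at most $7\mu$.

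After this change, on batch inputs, $\rho=1$ and $y_g\in[0,1]$ depends only on the variable used. Declare that variable true if $y_g>1/2$. In a violated clause, each literal has value at most $1/2$, and this value equals $\min\{y_g,1-y_g\}$. The clause and its groups then contribute at least $1/R$ to $\Gamma_x$. The mean over batches is at least $\delta_0N/(JR)\ge\delta_1$.

For the original permutation, we conclude that
$$\mathbb E_x\Gamma_x\ge\tfrac12\big[\mu/2+(\delta_1-7\mu)_+\big]\ge\delta_1/28.$$
At $t=1/2$ the output is $o/8$, so the risk is at least $\delta_1/224-\eta=\eta$.

*Part 1.* Given $r$, take $R=\lfloor(r-1)/3\rfloor$. Rescale the layers as in §2, and divide the losses by $C$. The pair becomes $r$-normalized, and the gap becomes a constant $\varepsilon_0$ independent of $R$ and $N$. The square roots in the weights can be rounded to rationals, since the threshold $\eta$ leaves slack in the satisfiable case.

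For large $r$ we have $r\le4R$, and $m\le2R\,2^{3N/R}$. The instance is built in time $m^{O(1)}$, which is $O(2^{c_0N})$ once $r\ge r_0$. An algorithm running in time $O(m^{cr})$ would decide it in time $O(2^{12cN})$. For $c=c_0/12$, this contradicts Gap-ETH.

*Part 2.* Put each variable in its own group, so that $R=N$, and fix a constant $k$ with $2^{k+1}\ge\Delta+4$. Use a single batch containing all clauses. Add one second-layer neuron per clause, which computes its term in $\Gamma_x$ scaled by $1/\sqrt R$ in place of $1/R$. At most $3N+1+\Delta N\le m$ neurons are used.

Now $\Gamma_x$ is one fixed linear function of the second layer, and we take it as the scalar output $f$. Both upper layers have norm at most $C$, and the loss is $(f-\eta)_+$. The clause terms now appear on test inputs too. They are nonnegative, and vanish there for the permutation built from a satisfying assignment.

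Each group occurs in at most $\Delta$ clauses. The argument above therefore holds with $7\Delta\mu$ in place of $7\mu$, and $\delta_0/\Delta$ in place of $\delta_1$. It gives $\mathbb E_x\Gamma_x\ge\delta_0/(28\Delta^2)$, so we take $\eta=\delta_0/(448\Delta^2)$. Since $m=O(N)$, the reduction runs in polynomial time. ∎

### A.3 Proof for Theorem 4

Consider three-dimensional matching with $q$ elements in each class and a bounded number of triples per element. For some $\delta>0$, it is NP-hard to distinguish instances with a perfect matching from those where every matching has at most $(1-\delta)q$ triples (Petrank, 1994).

*From matchings to triangles.* We use the gadget of Garey & Johnson (1979). For each triple and each of its elements $w$, add private vertices $w',w'',w^*$ and the triangles $\{w,w',w''\}$ and $\{w',w'',w^*\}$. Join the three starred vertices of the triple in a triangle. Put $w^*$ in the class of $w$, and $w',w''$ in the two other classes. The graph is tripartite, with parts of equal size $m=O(q)$ and degrees at most some constant $d$.

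A perfect matching gives a partition into triangles. Conversely, suppose that a family of disjoint triangles misses $u$ vertices. A gadget whose private vertices are all covered uses all three of its elements or none, according to whether the starred triangle is chosen. There are at most $u$ other gadgets. We thus obtain a matching that covers at least $3q-4u$ elements. In the negative case, $u\ge3\delta q/4$.

*From triangles to networks.* Add private half-edges so that every vertex has degree $d$. The input $x$ assigns a sign to each edge and half-edge. It follows an unbiased $2d$-wise independent distribution with polynomial support. Let $S_v=\sum_{e\ni v}x_e$. Each part of the graph defines a network
$$f(x)=\frac1{dm}\sum_v(S_v)_+,$$
with output weights $1/\sqrt m$. The loss is $e_x(f)=-f$. The assumptions of Theorem 1 hold.

For $v,w$ in different parts, the function $t\mapsto\mathbb E((1-t)S_v+tS_w)_+$ is convex and symmetric about $1/2$, and its endpoint values do not depend on the pair. Every barrier is therefore attained at $t=1/2$, where this function equals $\mathbb E|S_v+S_w|/4$.

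Let $Z$ be a sum of $2d-2$ independent signs, and let $\xi,\xi'$ be two more. Then $S_v+S_w$ has the law of $Z+2\xi$ if $v$ and $w$ are adjacent, and of $Z+\xi+\xi'$ otherwise. Since $Z$ is even,
$$\mathbb E|Z+2\xi|-\mathbb E|Z+\xi+\xi'|=\mathbb P(Z=0)>0.$$
The barrier between two of the networks is thus $b_0+b_1\nu$. Here $\nu$ is the fraction of paired neurons that are not adjacent, and $b_0$ and $b_1>0$ depend only on $d$.

Choosing one permutation per network splits the vertices into $m$ triples. In the positive case they can all be triangles, and all three barriers equal $b_0$. In the negative case at least $\delta q/4$ of them are not triangles. One of the three barriers is then at least $b_0+b_1\delta q/(12m)$. Since $m=O(q)$, the gap is a positive constant. ∎
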